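# Optimal Sample Complexity of Energy Estimation for Tensor Matched Subspace Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matched subspace detection with missing data rests on estimating the energy of a signal outside a known subspace. For an $r$-dimensional subspace of $n_1\times1\times n_3$ tensors, the bounds of Li, Liu and Sun require a factor $\log(rn_3)$ in the sample size. Like the earlier vector bounds, they also carry an error proportional to the dimension divided by the sample size. We construct estimators for which the cost of the dimension and the cost of the accuracy add instead of multiplying. Let $\kappa$ bound the kurtosis of the residual. If the transform-domain slices have bounded coherence, relative error $\epsilon$ takes $\Theta(r\log r+\kappa/\epsilon^2)$ uniformly sampled tubes, whatever $n_3$ is, and $\Theta(r\log(2\min\{r,n_3\})+\kappa/\epsilon^2)$ chosen tubes. The lower bound for chosen tubes holds even for adaptive sampling. For elementwise-sampling, an exactly unbiased weighted residual needs only $(1+\eta)rn_3+O_\eta(\kappa/\epsilon^2)$ entries, for every subspace and every $\eta>0$. The resulting noiseless detectors have no false alarms.

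## I. Introduction

Deciding from a few coordinates whether a signal belongs to a known subspace is a basic step in adaptive matrix and tensor completion [3], [4] and in subspace clustering with missing data [5]. The decision uses an estimate of the *residual energy* $R$, the squared distance from the signal to the subspace. Balzano, Recht and Nowak [2] estimated $R$ by the least-squares residual on the sample, and Krishnamurthy and Singh [3], [4] sharpened their analysis.

Li, Liu and Sun [1] extended this approach to the transform-based tensor model. Their main theorem states that $m$ uniformly sampled tubes give, with probability at least $1-4\delta$,

$$\Big(1-\alpha-\frac{K_0\beta}{(1-\gamma)m}\Big)R\le\frac{n_1}{m}\|\mathcal T_\Omega-\mathcal P_\Omega\bullet\mathcal T_\Omega\|_F^2\le(1+\alpha)R. \tag{1}$$

Here $K_0\ge rn_3$ is a coherence parameter, $\beta\asymp\log(1/\delta)$, and $\gamma=\sqrt{8K_0\log(2rn_3/\delta)/(3m)}$ must be less than one. The leading term of $\alpha$ is $\sqrt{2(\nu-1)\log(1/\delta)/m}$, where $\nu$ is the peak-to-average energy ratio of the residual tubes.

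This bound has three limitations. First, relative error $\epsilon$ costs $K_0/\epsilon$ samples. The vector bounds [2]–[4] have the same term, and fitting a $d$-dimensional model to loss $(1+\epsilon)R$ costs $\Theta(d/\epsilon)$ entries even when they can be chosen [6]. Second, the threshold contains $\log(rn_3)$. Third, the bound depends on the worst row of the subspace and the worst tube of the residual.

In this paper we address all three by changing the estimator. Under the same sampling model as (1), we replace $K_0/m$ by $\sqrt K/m$ plus an exponentially small term, $\log(rn_3)$ by $\log r$, and $\nu$ by the kurtosis $\kappa\le\nu$. Here $K\le K_0$ is $r$ times the largest coherence of a slice. If the sample may depend on the subspace, $K$ improves to an average $\bar K\le K$, and $\log r$ can be exchanged for $\log n_3$. The table gives sample sizes at constant confidence, with $d=rn_3$. A subscript $e$ marks the entrywise version of a parameter.

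| Sampling | Earlier bound | This paper |
|---|---|---|
| Uniform tubes | $O(K_0\log(2d)+K_0/\epsilon+\nu/\epsilon^2)$ [1] | $O(K\log(2K)+\kappa/\epsilon^2)$ |
| Chosen tubes | as above | $O(\bar K\log(2n_3)+\kappa/\epsilon^2)$ |
| Uniform entries | $O(K_e\log(2d)+K_e/\epsilon+\nu_e/\epsilon^2)$ [1], [4] | $O(K_e\log(2K_e)+\kappa_e/\epsilon^2)$ |
| Chosen entries | $\Theta(d/\epsilon)$ for the fit alone [6] | $(1+\eta)d+O_\eta(\kappa_e/\epsilon^2)$ |

Replacing $K_0$ by $K$ is routine. The main gains are the removal of the $1/\epsilon$ terms, the smaller logarithms, and matching lower bounds. To our knowledge the rates are new even for vectors: at $\epsilon=d^{-1/2}$ and bounded kurtosis, the last row improves $d^{3/2}$ to $d$.

Several other works are related. Fewer than $d$ samples suffice for special designs if the error is measured against the total signal energy [7], [8]. Our error is relative to $R$, which may be arbitrarily smaller. Niu et al. [9] reduce the bias of sampled least-squares coefficients by leverage-dependent weights. A factor like our $\log n_3$ appears in Kathuria's higher-rank Kadison–Singer theorem [10], which controls several Gram matrices on a common set of rows but does not treat an unknown residual.

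Our methods also have precedents. Deleting rows so that least-squares quantities form martingales comes from reverse iterative volume sampling [11]. We add reweighting and a moving leverage threshold, which control fourth moments and let all slices share one sample. Multiplying two independently fitted residuals is double cross-fitting [12]. Correcting a fit on fresh batches appears in [13], and the operator $\mathsf M$ in the Appendix is standard for stochastic gradients [14]. Median amplification is classical, and our lower bound for uniform sampling is a coupon-collector argument as in [18].

Section II sets up the problem. Section III constructs the estimators and proves the main theorems. Section IV gives the detectors, Section V proves lower bounds, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Notations and Problem Statement

### A. Notations

We work over $\mathbb F=\mathbb R$ or $\mathbb C$. Tensors are calligraphic, $^H$ is the conjugate transpose, $\preceq$ is the positive semidefinite (PSD) order, and $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked. The letter $C$ denotes sufficiently large absolute constants, whose values may change.

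### B. Transform-based Tensor Model

The transform $\mathcal L$ applies an invertible matrix $F$ to each tube [15]. For tubal-sampling we assume, as in [1], that it multiplies all norms by one constant $c$, so that $F/c$ is unitary. We write $t^{(k)}\in\mathbb F^{n_1}$ for the $k$-th frontal slice of $c^{-1}\mathcal L(\mathcal T)$. For elementwise-sampling, $F$ may be any invertible matrix.

An $r$-dimensional tensor subspace is given by matrices $U^{(k)}\in\mathbb F^{n_1\times r}$ with orthonormal columns:

$$\mathcal S=\{\mathcal X\in\mathbb F^{n_1\times1\times n_3}:\ \mathcal L(\mathcal X)^{(k)}\in\operatorname{range}U^{(k)}\text{ for all }k\in[n_3]\}.$$

Its dimension as a vector space is $d=rn_3$. Put

$$\ell_i=\max_k\|U^{(k)}(i,:)\|_2^2,\qquad K=n_1\max_i\ell_i,\qquad \bar K=\sum_i\ell_i.$$

With the coherence $\mu(\mathcal S)$ of [1], the parameter in (1) is

$$K_0=c^2r\mu(\mathcal S)=n_1\max_i\sum_k\|U^{(k)}(i,:)\|_2^2.$$

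Thus $r\le\bar K\le K\le K_0$ and $\bar K\le rn_3\le K_0$.

### C. Problem Formulation

Let $\mathcal Y$ be the component of $\mathcal T$ orthogonal to $\mathcal S$ in the Frobenius inner product. Define

$$R=\|\mathcal Y\|_F^2,\qquad Q=n_1\sum_i\|\mathcal Y(i,1,:)\|_2^4,\qquad\kappa=Q/R^2,$$

with $\kappa=1$ if $R=0$. For $R>0$ we have $1\le\kappa\le\nu=n_1\max_i\|\mathcal Y(i,1,:)\|_2^2/R$.

We wish to estimate $R$ and to test $\mathcal H_0:\mathcal T\in\mathcal S$ against $\mathcal H_1:\mathcal T\notin\mathcal S$.

**Tubal-sampling** reads tubes. Tube $i$ reveals $t_i^{(k)}$ for every $k$.

**Elementwise-sampling** reads entries. After unfolding, it is tubal-sampling with one slice, $n_1n_3$ rows and dimension $d$. The parameters of this unfolded problem are $K_e$, $\kappa_e$ and $\nu_e$.

A sample is *uniform* if its indices are independent and uniform. It is *designed* if its distribution depends on $\mathcal S$ but not on $\mathcal T$.

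## III. Energy Estimation and Main Theorems

### A. Energy Estimation

The statistic in (1) has a bias that no rescaling removes. To see this, take $n_3=1$, split half of the rows into $r$ equal blocks of even size, and let their indicators span $\mathcal S$. Compare the indicator of the other half with a signal consisting of balanced signs on each block. They have the same $R$ and $\kappa$. The mean sampled residual is $m/2$ for the first. For the second it is $m/2$ minus the expected number of blocks hit, and that number is at least $r/2$ when $m\ge2r$.

Our estimators are built from two procedures.

**Procedure 1 (thinning).** The input is a matrix $U\in\mathbb F^{n\times r}$ with orthonormal columns and rows $u_i$, and numbers $0<m_0<n$ and $0<\tau<1$. For weights $s\in[0,\infty)^n$ and a signal $t\in\mathbb F^n$, write

$$G=\Big(\sum_i s_iu_i^Hu_i\Big)^{-1},\qquad h_i=s_iu_iGu_i^H,\qquad R_s=\min_x\sum_i s_i|t_i-u_ix|^2,$$

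and let $x_s$ be the minimizer. For an integer $N$, set

$$\rho=(m_0/n)^{1/N},\quad p=n(1-\rho),\quad a=\frac p{1-p},\quad\tau_l=\tau\rho^{(1-\tau)(N-l)}.$$

Since $p=O(1/N)$, we can fix $N$ so large that

$$p\le\tfrac12,\quad\tau(1+a)<1,\quad N(a-p)\le\tau n,\quad N\big[(1+a)^{q-1}-1-(q-1)p\big]\le n. \tag{2}$$

The last condition is imposed only when $\tau=1/(2q)$ for an integer $q\ge2$.

Start with all $s_i=1$. At step $l=1,\dots,N$, call row $i$ *light* if $h_i\le\tau_l$. Independently draw a uniform $i\in[n]$ and a variable $\zeta$ that equals $-1$ with probability $p$ and $a$ otherwise. If $i$ is light, update

$$s_i\leftarrow s_i\,\frac{(1+\zeta)(1-h_i)}{1-(1+\zeta)h_i}. \tag{3}$$

A row is *struck* when it is drawn with $\zeta=-1$. A light row that is struck gets weight zero permanently. Let $\Omega_0$ be the set of rows never struck. The procedure does not look at $t$.

**Procedure 2 (cross-residual).** Define

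$$V_i=\sqrt{n_1}\operatorname{diag}\big(U^{(1)}(i,:),\dots,U^{(n_3)}(i,:)\big)\in\mathbb F^{n_3\times d},\qquad f_i=\sqrt{n_1}\,(t_i^{(k)})_{k\in[n_3]}.$$

Let $x_\star$ stack the vectors $U^{(k)H}t^{(k)}$. A *correction of size $b$* draws a fresh uniform sample $B$ of $b$ tubes and replaces $x$ by

$$x+\frac1b\sum_{i\in B}V_i^H(f_i-V_ix).$$

The input is two starting points $x,x'$, a budget $m'$ and a failure probability $\delta'$. Put

$$b_0=\lceil4K\rceil,\quad L=\lfloor m'/(4b_0)\rfloor,\quad J=\lceil\log_2(2/\delta')\rceil,\quad b=\lfloor m'/(6J)\rfloor.$$

First apply $L$ corrections of size $b_0$ to each point. Then perform $J$ rounds. In round $j$, apply a correction of size $b$ to each point, draw a third fresh sample $B$ of size $b$, and compute

$$Z_j=\frac1b\sum_{i\in B}\operatorname{Re}\langle f_i-V_ix,\ f_i-V_ix'\rangle.$$

Output a median $\widehat R$ of $Z_1,\dots,Z_J$. At most $m'$ tubes are read.

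**The uniform estimator.** Draw $m_0=\lfloor m/2\rfloor$ uniform tubes. Discard slice $k$ unless the sum of $U^{(k)}(i,:)^HU^{(k)}(i,:)$ over the sample is $\succeq\frac{m_0}{2n_1}I$. Fit the remaining slices by least squares. Run Procedure 2 on those slices, with both starting points equal to this fit, $m'=m/2$ and $\delta'=\delta/3$.

**The designed estimator.** If $m\ge n_1$, read every tube and compute $R$. Otherwise, replace row $i$ of the bases and of the signal by $c_i=\max\{1,\lceil n_1\ell_i/\bar K\rceil\}$ copies, each divided by $\sqrt{c_i}$. Reading a copy costs one tube. On this split problem, set

$$m_0=m/36,\qquad q=\lceil\log(8n_3/\delta)\rceil,\qquad\tau=1/(2q).$$

Run Procedure 1 on every $U^{(k)}$, using *the same draws* $(i,\zeta)$ for all slices. Repeat this once with independent draws. If the supports contain more than $m/2$ rows in total, abort and output zero. Otherwise read these rows and stack the fits $x_s$ of each run. Start Procedure 2 from the two resulting points, with $m'=m/2$ and $\delta'=\delta/3$.

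### B. Main Theorem with Tubal-sampling

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $\mathcal S$, every $\mathcal T$ and $0<\delta\le1/2$.*

*(a) If $m\ge CK\log(r/\delta)$, then with probability at least $1-\delta$ the uniform estimator satisfies*

$$|\widehat R-R|\le\left(C\sqrt{\frac{(\kappa-1)\log(1/\delta)}m}+\frac{C\sqrt K\log(1/\delta)}m+e^{-m/(CK)}\right)R.$$

*(b) If $m\ge C\bar K\log(n_3/\delta)$, then with probability at least $1-\delta$ the designed estimator satisfies*

$$|\widehat R-R|\le C\sqrt{\frac{\kappa\log(1/\delta)}m}\;R.$$

*Both estimators read at most $m$ tubes, and both always return zero when $\mathcal T\in\mathcal S$.*

Up to absolute constants, part (a) has a weaker hypothesis and a smaller error than (1) in every parameter range. The proof uses three lemmas.

**Lemma 1.** *In Procedure 1 the weighted Gram matrix stays positive definite. Put $y=t-UU^Ht$ and $\Lambda(\tau)=\exp(50\sqrt\tau/(1-\tau)^5)$. The final weights satisfy*

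$$\mathbb ER_s=\|y\|_2^2,\qquad\operatorname{Var}R_s\le\Lambda(\tau)\frac n{m_0}\|y\|_4^4.$$

*If $\tau\le1/4$, then $w=x_s-U^Ht$ satisfies $\|\mathbb Eww^H\|_F\le C\sqrt{n/m_0}\,\|y\|_4^2$.*

**Lemma 2.** *In Procedure 1,*

$$\mathbb E|\Omega_0|=m_0,\qquad\mathbb P(|\Omega_0|\ge8m_0)\le e^{-8m_0},\qquad\mathbb E|\operatorname{supp}s\setminus\Omega_0|\le r/\tau^2.$$

*The last bound improves to $re^{-q}$ if $\tau=1/(2q)$ for an integer $q\ge2$, all $\|u_i\|_2^2\le K/n$, and $m_0\ge2e^{14}qK$.*

**Lemma 3.** *Let $\delta'\le1/2$, $m'\ge CK\log(1/\delta')$ and $\sigma^2=Q-R^2$. Suppose the starting points of Procedure 2 are independent and each satisfies $\|\mathbb E(x-x_\star)(x-x_\star)^H\|_F\le D$. Then, with probability at least $1-\delta'$,*

$$|\widehat R-R|\le C\sigma\sqrt{\frac{\log(1/\delta')}{m'}}+\frac{CR\sqrt K\log(1/\delta')}{m'}+Ce^{-m'/(CK)}D.$$

*Any upper bound for $K$ may be used in its place throughout.*

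*Proof of Theorem 1.* If $\mathcal T\in\mathcal S$, the initial fits are exact and every residual in Procedure 2 vanishes. Hence $\widehat R=0$. Assume from now on that $R>0$.

Write $e_i=f_i-V_ix_\star$ and $X_i=V_i^HV_i$. For uniform $i$,

$$\mathbb EX_i=I,\quad\|X_i\|\le K,\quad\mathbb EV_i^He_i=0,\quad\mathbb E\|e_i\|_2^2=R,\quad\mathbb E\|e_i\|_2^4=Q. \tag{4}$$

(a) We use the matrix Chernoff inequality [16]. A sum of $m_0$ independent $r\times r$ PSD matrices, each of mean $I$ and norm at most $K$, has an eigenvalue below $m_0/2$ with probability at most $re^{-m_0/(8K)}$. This bounds the probability that a given slice is discarded.

Let $R_b$ be the residual energy in the discarded slices, and let $w_0$ be the coefficient error on the retained ones. Then

$$\|w_0\|_2^2\le4\Big\|\frac1{m_0}\sum_iV_i^He_i\Big\|_2^2,$$

where the sum is over the sample. By (4), the right side has mean at most $4KR/m_0\le R$. Markov's inequality gives, with probability at least $1-2\delta/3$,

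$$R_b\le\frac{3r}\delta e^{-m_0/(8K)}R,\qquad\|w_0\|_2^2\le\frac{3R}\delta. \tag{5}$$

Condition on a first sample satisfying (5). The starting points are now deterministic, hence independent, and we may take $D=3R/\delta$.

Let $\chi_i$ be the part of $\|e_i\|_2^2$ in the discarded slices. Since

$$0\le\chi_i\le\min\{\chi_i,R\}+(\|e_i\|_2^2-R)_+,$$

we have $(\mathbb E\chi_i^2)^{1/2}\le\sqrt{RR_b}+\sigma$. The parameter $\sigma$ of the retained problem is therefore at most $2\sigma+\sqrt{RR_b}$.

Apply Lemma 3 to the retained problem, whose energy is $R-R_b$, and add $R_b$ to its error bound. As $\sigma=\sqrt{\kappa-1}\,R$, this gives the first two terms of (a) and an additional error of at most

$$C\sqrt{RR_b}+Ce^{-m/(CK)}R/\delta.$$

By (5), this is at most $e^{-m/(C'K)}R$ when $m\ge C'K\log(r/\delta)$ and $C'$ is large enough. The total failure probability is at most $\delta$.

(b) Splitting preserves orthonormality, $x_\star$ and $R$. It produces at most $2n_1$ rows, and each row of each basis has squared norm at most $\bar K/n_1$. Thus the new $K$ is at most $2\bar K$, and $Q$ at most doubles. It suffices to prove the bound for the split problem under $m\ge CK\log(n_3/\delta)$. Below, $n_1,K,Q$ refer to that problem.

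Within one run, $\Omega_0$ is the same for all slices. By Lemma 2, the expected number of other rows in the supports is at most $rn_3e^{-q}\le m_0\delta/8$. A run therefore uses more than $9m_0$ rows with probability at most $e^{-8m_0}+\delta/8\le\delta/4$. So the estimator aborts with probability at most $\delta/2$.

Consider the estimator without the abort rule, and let $w,v$ be the independent coefficient errors of the two runs. Write $y^{(k)}$ for the residual of $t^{(k)}$. Minkowski's inequality, Lemma 1 and Cauchy–Schwarz give

$$\begin{aligned}\|\mathbb Eww^H\|_F=(\mathbb E|w^Hv|^2)^{1/2}&\le\sum_k\|\mathbb Ew^{(k)}w^{(k)H}\|_F\\&\le C\sqrt{\frac{n_1}m}\sum_k\|y^{(k)}\|_4^2\le C\sqrt{\frac{n_3Q}m}.\end{aligned}$$

Use this value of $D$ in Lemma 3. Since $m\ge CK\log(n_3/\delta)$ and $\sigma,R\le\sqrt Q$, each of its three terms is at most $C\sqrt{Q\log(1/\delta)/m}$. Including the abort event, the failure probability is at most $\delta/3+\delta/2$. ∎

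**Corollary 1.** *For $0<\epsilon\le1/2$, relative error $\epsilon$ is attained with probability $1-\delta$ from*

$$O\Big(K\log\frac{\min\{K,r/\epsilon\}}\delta+\frac\kappa{\epsilon^2}\log\frac1\delta\Big)\ \text{uniform tubes, or}\quad O\Big(\bar K\log\frac{n_3}\delta+\frac\kappa{\epsilon^2}\log\frac1\delta\Big)\ \text{designed tubes.}$$

*Proof.* Under the hypothesis of (a), its first two terms are $O(\sqrt{\kappa\log(1/\delta)/m})$. Its last term is at most $\epsilon/2$ if $m\ge CK\log(2/\epsilon)$, and at most $m^{-1/2}$ if $m\ge CK\log(CK)$. The second bound is (b). ∎

### C. Main Theorem with Elementwise-sampling

Theorem 1 and Corollary 1 apply to entries after replacing $(r,n_3,K,\bar K,\kappa)$ by $(d,1,K_e,d,\kappa_e)$. Procedure 1 alone gives more: a nonnegative, exactly unbiased estimator at every budget above $d$.

**Theorem 2.** *Let $\psi(u)=\Lambda(u^{1/4})/(1-\sqrt u)$, which is finite and increasing on $(0,1)$ and tends to $1$ as $u\to0$. For every $\mathcal S$ and every $m>d=rn_3$, there are random weights $s_{ik}\ge0$, independent of $\mathcal T$, with $\mathbb E|\operatorname{supp}s|\le m$, such that*

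$$\widehat R=\min_{\mathcal X\in\mathcal S}\sum_{i,k}s_{ik}|\mathcal T(i,1,k)-\mathcal X(i,1,k)|^2$$

*satisfies, for every $\mathcal T$,*

$$\mathbb E\widehat R=R,\qquad\operatorname{Var}\widehat R\le\psi(d/m)\,\frac{\kappa_e}m\,R^2.$$

*Consequently, for each $\eta>0$, relative error $\epsilon$ is attained with probability $3/4$ from at most $(1+\eta)d+C_\eta\kappa_e/\epsilon^2$ entries, where $C_\eta$ depends only on $\eta$.*

*Proof.* If $m\ge n_1n_3$, take all weights equal to one. Otherwise run Procedure 1 on an orthonormal basis of the unfolded subspace, with $\tau=(d/m)^{1/4}$ and $m_0=(1-\tau^2)m$. Lemma 2 bounds the expected support size by $m_0+d/\tau^2=m$. Lemma 1 gives the mean and variance.

For the last claim take

$$m=(1+\eta/8)d+8\,\psi\big(1/(1+\eta/8)\big)\,\kappa_e/\epsilon^2.$$

By Chebyshev's inequality, the error exceeds $\epsilon R$ with probability at most $1/8$. The Gram matrix is invertible, so $|\operatorname{supp}s|-d\ge0$. By Markov's inequality, this excess is larger than $8(m-d)$ with probability at most $1/8$. In that event, output zero without reading any entry. ∎

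### D. Main Results with DFT and DCT

Both theorems apply to the discrete Fourier transform (DFT) and to the orthonormal discrete cosine transform (DCT). For the DFT we regard real tensors as complex, which does not change $\mathcal Y$.

The modified DCT used in [1], [15] is not in general a multiple of a unitary matrix, and we make no tubal claim for it. The elementwise results do apply to it. In the notation of [1], our $R$ is then $\cos^2(\theta)\|\mathcal T-\mathcal P\bullet\mathcal T\|_F^2$, the quantity estimated in their second theorem.

## IV. Matched Subspace Detection

For noiseless data, decide $\mathcal H_1$ exactly when $\widehat R\ne0$. All our estimators vanish on $\mathcal S$, so the false alarm probability is zero.

By Corollary 1 with $\epsilon=1/2$, the detection probability is at least $1-\delta$ with $O(K\log(r/\delta)+\kappa\log(1/\delta))$ uniform tubes. The same holds with $O(\bar K\log(n_3/\delta)+\kappa\log(1/\delta))$ designed tubes.

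For entries, Theorem 2 and Chebyshev's inequality give

$$P_D\ge1-\psi(d/m)\kappa_e/m.$$

For fixed $\eta>0$, an expected $(1+\eta)rn_3$ entries therefore give $P_D\to1$ whenever $\kappa_e=o(rn_3)$, with no coherence assumption.

## V. Performance Evaluation

We evaluate the estimators against all possible procedures, including those that choose each tube after seeing the previous ones.

**Theorem 3.** *Fix $r,n_3\ge1$, an integer $\mu\ge2$, and $\kappa\ge1$, $0<\epsilon\le1/4$, $0<\delta\le1/8$. Suppose that for every $n_1$ and every $\mathcal S$ with $K\le\mu r$, some procedure reading at most $m$ tubes achieves $|\widehat R-R|\le\epsilon R$ with probability $1-\delta$ on each signal whose residual has kurtosis at most $\kappa$. Then:*

*(a) $m>r$. Moreover, $m\ge\frac1{32}\mu r\log\lambda$ if $\lambda=\min\{r,n_3/\mu\}$ exceeds an absolute constant.*

*(b) If the procedures sample uniformly, $m\ge\frac12\mu r\log(r/(3\delta))$.*

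*(c) If $\kappa\ge8$, then $m\ge\frac1{43}\kappa\epsilon^{-2}\log(1/(4\delta))$.*

*Proof.* For (a) and (b), divide $n_1=\mu rq$ rows into $r$ groups of size $\mu q$. For each slice $k$ and group $g$, choose a $q$-element subset $A_{gk}$ of that group. The *cells* of slice $k$ are these $r$ sets and the complement of their union. Let $\operatorname{range}U^{(k)}$ consist of the vectors that are constant on each cell and have sum zero. Its dimension is $r$. All cells have at least $q$ rows, so $K\le n_1/q=\mu r$.

Let $\mathcal Y_k$ have the all-ones vector in slice $k$ and zero in the other slices. It is orthogonal to $\mathcal S$ and has kurtosis one. Say that $\Omega$ *covers* $k$ if it meets all cells of slice $k$. If it does not, then $\mathcal Y_k$ agrees on $\Omega$ with an element of $\mathcal S$, because the value on a missed cell can be changed to make the sum zero.

Let $\mathcal X$ be isotropic Gaussian on $\mathcal S$, with variance tending to infinity. A fixed shift within $\mathcal S$ changes its law by $o(1)$ in total variation. Hence, if $\Omega$ does not cover $k$, the laws of $\mathcal X_\Omega$ and $(\mathcal X+\mathcal Y_k)_\Omega$ differ by $o(1)$.

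(a) Suppose that every set of at most $m$ rows covers at most half of the slices. The event that the procedure reads exactly $\Omega$ and outputs zero depends only on its internal randomness and on $\mathcal T_\Omega$. Summing over the finitely many $\Omega$ and averaging over $k$ gives

$$\delta\ge\frac1{n_3}\sum_k\mathbb P_{\mathcal X+\mathcal Y_k}(\widehat R=0)\ge\frac12\mathbb P_{\mathcal X}(\widehat R=0)-o(1)\ge\frac{1-\delta}2-o(1).$$

This is impossible. A set of at most $r$ rows covers no slice, so $m>r$.

Now suppose $m\le\mu r\log\lambda/32$. Take $q=\lceil\log\lambda\rceil$ and choose the sets $A_{gk}$ independently and uniformly. Fix $\Omega$ with $|\Omega|\le m$. At least $r/2$ groups contain at most $j_0=\mu\log\lambda/16$ of its rows. In such a group,

$$\mathbb P(A_{gk}\cap\Omega=\emptyset)\ge\Big(1-\frac{2j_0}{\mu q}\Big)^q\ge e^{-4j_0/\mu}=\lambda^{-1/4}.$$

So $\Omega$ covers each slice with probability at most $\exp(-r\lambda^{-1/4}/2)$, independently across slices. The probability that some such $\Omega$ covers at least half of them is at most

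$$2^{n_1+n_3}\exp(-rn_3\lambda^{-1/4}/4).$$

Since $n_1+n_3\le(q+1)rn_3/\lambda$, this is less than one for large $\lambda$. Some choice of cells therefore leads to the contradiction above.

(b) A uniform sample misses $A_{g1}$ with probability $\pi=(1-1/(\mu r))^m\ge e^{-2m/(\mu r)}$. It misses two such sets with probability at most $\pi^2$. By the second moment method, it misses at least one with probability at least $r\pi/(1+r\pi)$. Conditional on such a sample, the failure probabilities under $\mathcal X$ and $\mathcal X+\mathcal Y_1$ sum to at least $1-o(1)$. Thus $2\delta\ge r\pi/(1+r\pi)$, which gives $r\pi\le3\delta$ and proves (b).

(c) Let every slice subspace be spanned by the indicators of $r$ equal blocks partitioning $[n_1]$, and let $n_1\to\infty$. Give the first slice independent entries that equal a random sign with probability $\pi$ and zero otherwise. Set the other slices to zero. Take $\pi=\pi_0=2/\kappa$ or $\pi=\pi_1=(1+4\epsilon)\pi_0$.

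The projection onto $\mathcal S$ has expected squared norm at most $r$. Hence $R/n_1\to\pi$ and the kurtosis tends to $1/\pi\le\kappa/2$, both in probability. Since $(1+\epsilon)\pi_0<(1-\epsilon)\pi_1$, the procedure distinguishes the two laws with both errors at most $\delta+o(1)$.

Each new tube contributes Kullback–Leibler divergence at most $(\pi_1-\pi_0)^2/(\pi_0(1-\pi_0))\le43\epsilon^2/\kappa$. The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [17, Lemma 2.6]. Thus $2\delta\ge\frac12e^{-43m\epsilon^2/\kappa}$. ∎

For real tensors under the DFT, use the same cells and signals in conjugate slices. This replaces $n_3$ by a number that is at least $n_3/2$.

**Corollary 2.** *In the setting of Theorem 3, let $\kappa\ge8$. If $\mu\le2r$, the minimax number of uniform tubes is*

$$\Theta\big(\mu r\log(r/\delta)+\kappa\epsilon^{-2}\log(1/\delta)\big).$$

*If $\delta=1/8$ and $\mu\le\max\{2,\sqrt{\min\{r,n_3\}}\}$, the minimax number of tubes over all sampling rules is*

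$$\Theta\big(\mu r\log(2\min\{r,n_3\})+\kappa\epsilon^{-2}\big),$$

*and a nonadaptive rule attains it.*

*Proof.* Combine Corollary 1 and Theorem 3. For the second upper bound, use the designed estimator if $n_3\le r$ and the uniform one otherwise. For the second lower bound, $\lambda\ge\sqrt{\min\{r,n_3\}}$ once this minimum is at least $4$. When the minimum is bounded, so is $\mu$, and $m>r$ suffices. ∎

The case $n_3=1$ shows that the order $d+\kappa_e/\epsilon^2$ in Theorem 2 is optimal, and that the coefficient of $d$ cannot be less than one.

## VI. Conclusion

The residual energy can be estimated to relative error $\epsilon$ from far fewer samples than are needed for a fit with loss $(1+\epsilon)R$. We have determined the optimal number of tubes in the ranges of Corollary 2, and obtained a coherence-free entrywise bound with leading term $(1+\eta)rn_3$. Our constants are large and have not been optimized. The exact logarithm for highly coherent subspaces, the optimal dependence on $\delta$ under designed sampling, and false alarm calibration in noise are not settled here.

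## References

[1] C. Li, X.-Y. Liu, and Y. Sun, "Tensor matched subspace detection," arXiv:1710.08308, 2017.

[2] L. Balzano, B. Recht, and R. Nowak, "High-dimensional matched subspace detection when data are missing," *ISIT*, 2010.

[3] A. Krishnamurthy and A. Singh, "Low-rank matrix and tensor completion via adaptive sampling," *NIPS*, 2013.

[4] A. Krishnamurthy and A. Singh, "On the power of adaptivity in matrix completion and approximation," arXiv:1407.3619, 2014.

[5] B. Eriksson, L. Balzano, and R. Nowak, "High-rank matrix completion and subspace clustering with missing data," arXiv:1112.5629, 2011.

[6] X. Chen and E. Price, "Active regression via linear-sample sparsification," *COLT*, 2019.

[7] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018.

[8] A. Bogdanov and L. Taschin, "Estimating Euclidean distance to linearity," *ITCS*, 2025.

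[9] C. Niu, S. Garg, M. Dereziński, and Z. Liao, "Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions," arXiv:2605.24955, 2026.

[10] T. Kathuria, "A walk from free probability to matrix discrepancy III: Higher rank Kadison–Singer and spectrally thin trees," arXiv:2609.21279, 2026.

[11] M. Dereziński and M. K. Warmuth, "Reverse iterative volume sampling for linear regression," *J. Mach. Learn. Res.*, vol. 19, 2018.

[12] W. K. Newey and J. Robins, "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138, 2018.

[13] D. Krieg, "Optimal Monte Carlo methods for $L^2$-approximation," *Constr. Approx.*, vol. 49, 2019.

[14] A. Défossez and F. Bach, "Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions," *AISTATS*, 2015.

[15] E. Kernfeld, M. Kilmer, and S. Aeron, "Tensor-tensor products with invertible linear transforms," *Linear Algebra Appl.*, vol. 485, 2015.

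[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[18] E. J. Candès and T. Tao, "The power of convex relaxation: Near-optimal matrix completion," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

## Appendix: Proof of Lemmas

We first record the effect of one step of Procedure 1. Put

$$z_i=\sqrt{s_i}(t_i-u_ix_s),\qquad g_i=\sqrt{s_i}\,Gu_i^H,\qquad H_{ji}=\sqrt{s_js_i}\,u_jGu_i^H.$$

The matrix $H$ is an orthogonal projection of rank $r$ with diagonal $(h_i)$. In particular, $\sum_j|H_{ji}|^2=h_i$ and $|H_{ji}|^2\le h_ih_j$.

Update (3) multiplies $s_i$ by $1+\omega$, where $\omega=\zeta/(1-(1+\zeta)h_i)$. By (2),

$$1+\omega h_i=\frac{1-h_i}{1-(1+\zeta)h_i}>0,$$

so the Gram matrix remains positive definite. Let

$$\xi=\frac\omega{1+\omega h_i}=\frac\zeta{1-h_i}.$$

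With primes denoting updated values, the Sherman–Morrison formula gives

$$G'=G-\xi g_ig_i^H,\qquad x_s'=x_s+\xi z_ig_i,\qquad R_s'=R_s+\xi|z_i|^2. \tag{6}$$

It follows that

$$z_j'=z_j-\xi H_{ji}z_i,\qquad h_j'=h_j-\xi|H_{ji}|^2\qquad(j\ne i), \tag{7}$$

$$h_i'=(1+\zeta)h_i,\qquad|z_i'|^2=\frac{(1+\zeta)|z_i|^2}{1+\omega h_i}\le(1+\zeta)|z_i|^2. \tag{8}$$

In the last inequality, both sides vanish if $\zeta=-1$, and $\omega>0$ otherwise.

We have $\mathbb E\zeta=0$, $\mathbb E\zeta^2=a$ and $|\zeta|\le1$. Hence the three quantities in (6) are martingales. They take finitely many values, so all moments exist.

For $0<\vartheta\le1$, the inequality $\rho^\vartheta\le1-\vartheta(1-\rho)$ gives

$$(1-\rho)\sum_{j\ge0}\rho^{\vartheta j}\le1/\vartheta. \tag{9}$$

Using (2), (9), $a/n\le2(1-\rho)$ and $e^{p/n}\le1/\rho$, we obtain

$$\frac an\sum_l\sqrt{\tau_l}\le\frac{4\sqrt\tau}{1-\tau},\qquad\frac an\sum_l\tau_l\le\frac{2\tau}{1-\tau},\qquad e^{aN/n}\le e^\tau\frac n{m_0}. \tag{10}$$

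*Proof of Lemma 1.* Initially $R_s=\|y\|_2^2$, so the mean follows from the martingale property.

For a scalar $u$ and a centered random scalar $v$, expansion and the inequality $4|u||v|^3\le2|u|^2|v|^2+2|v|^4$ give

$$\mathbb E|u+v|^4\le|u|^4+8|u|^2\mathbb E|v|^2+3\mathbb E|v|^4.$$

By (7) and (8), choosing a light row $i$ therefore increases $\|z\|_4^4$ in expectation by at most

$$a|z_i|^4+\frac a{(1-\tau)^4}\Big(8|z_i|^2\sum_j|H_{ji}|^2|z_j|^2+3h_i^2|z_i|^4\Big).$$

At step $l$, Cauchy–Schwarz gives

$$\sum_{i\text{ light}}\sum_j|H_{ji}|^2|z_i|^2|z_j|^2\le\Big(\sum_{i\text{ light}}h_i|z_i|^4\Big)^{1/2}\Big(\sum_jh_j|z_j|^4\Big)^{1/2}\le\sqrt{\tau_l}\,\|z\|_4^4.$$

Thus step $l$ multiplies $\mathbb E\|z\|_4^4$ by at most $1+\frac an\big(1+11\sqrt{\tau_l}/(1-\tau)^4\big)$. By (10), after $l$ steps,

$$\mathbb E\|z\|_4^4\le\Lambda_0e^{al/n}\|y\|_4^4,\qquad\Lambda_0=\exp\big(44\sqrt\tau/(1-\tau)^5\big). \tag{11}$$

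Summing the variances of the martingale increments in (6) gives

$$\operatorname{Var}R_s\le\frac{\Lambda_0\|y\|_4^4}{(1-\tau)^2}\,\frac an\sum_{l=0}^{N-1}e^{al/n}\le\frac{\Lambda_0e^\tau}{(1-\tau)^2}\,\frac n{m_0}\|y\|_4^4\le\Lambda(\tau)\frac n{m_0}\|y\|_4^4.$$

Now let $\tau\le1/4$. Fix a Hermitian matrix $A$, and put $\tilde A=G^{1/2}AG^{1/2}$ and $\varphi=\|\tilde A\|_F^2=\operatorname{tr}(AGAG)$. The vectors $\tilde g_i=G^{-1/2}g_i$ satisfy $\sum_i\tilde g_i\tilde g_i^H=I$ and $\|\tilde g_i\|_2^2=h_i$. Hence

$$\sum_{i\text{ light}}(g_i^HAg_i)^2\le\tau_l\sum_i\|\tilde A\tilde g_i\|_2^2=\tau_l\varphi. \tag{12}$$

By (6), choosing a light row $i$ increases $\varphi$ in expectation by $(g_i^HAg_i)^2\,\mathbb E\xi^2$. So step $l$ multiplies $\mathbb E\varphi$ by at most $1+2a\tau_l/n$. Initially $G=I$, and (10) gives $\mathbb E\varphi\le C\|A\|_F^2$ at all times.

The increments of $x_s$ are martingale differences. Evaluating each summand below just before step $l$, and using Cauchy–Schwarz and (10)–(12), we get

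$$\begin{aligned}\mathbb Ew^HAw&\le\frac{2a}n\sum_l\mathbb E\sum_{i\text{ light}}|z_i|^2|g_i^HAg_i|\\&\le\frac{2a}n\sum_l\big(\tau_l\,\mathbb E\varphi\;\mathbb E\|z\|_4^4\big)^{1/2}\le C\|A\|_F\sqrt{n/m_0}\,\|y\|_4^2.\end{aligned}$$

Taking $A=\mathbb Eww^H$ completes the proof. ∎

*Proof of Lemma 2.* A given row is struck at each step with probability $p/n=1-\rho$. Hence $\mathbb E|\Omega_0|=n\rho^N=m_0$. A given set of $j$ rows lies in $\Omega_0$ with probability $(1-jp/n)^N\le(m_0/n)^j$. A union bound with $j=\lceil8m_0\rceil$ gives

$$\mathbb P(|\Omega_0|\ge j)\le(em_0/j)^j\le e^{-8m_0}.$$

A row in $\operatorname{supp}s\setminus\Omega_0$ was not light at the step when it was last struck. Let $N_l$ be the number of rows that are not light at step $l$. The draws at steps $l,\dots,N$ are independent of the preceding state, so

$$\mathbb E|\operatorname{supp}s\setminus\Omega_0|\le\sum_l(1-\rho)\rho^{N-l}\,\mathbb EN_l. \tag{13}$$

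Since $\sum_ih_i=r$, we have $N_l\le r/\tau_l$. Applying (9) with $\vartheta=\tau$ gives the bound $r/\tau^2$.

For the refinement, let $\tau=1/(2q)$ and $\Phi=\sum_jh_j^q$. Initially $\Phi\le r(K/n)^{q-1}$. If $i$ is light and $j\ne i$, then (7) gives $|h_j'-h_j|\le\tau h_j/(1-\tau)\le h_j/q$. Taylor's formula and $\mathbb E\xi=0$ now give

$$\mathbb E_\zeta(h_j')^q-h_j^q\le\frac e2q^2h_j^{q-2}\frac{a|H_{ji}|^4}{(1-\tau)^2}\le3aq^2\tau_lh_j^{q-1}|H_{ji}|^2.$$

By (8), $\mathbb E_\zeta(h_i')^q=(1+a)^{q-1}h_i^q$. Averaging over $i$, we see that step $l$ multiplies $\mathbb E\Phi$ by at most

$$1+\frac1n\big[(1+a)^{q-1}-1+3aq^2\tau_l\big].$$

By (2) and (10), just before step $l$,

$$\mathbb E\Phi\le re^{4q+1}(K/n)^{q-1}\rho^{-(q-1)l}=re^{4q+1}(K/m_0)^{q-1}\rho^{(q-1)(N-l)}.$$

Also $N_l\le\Phi/\tau_l^q$, where $\tau_l^q=(2q)^{-q}\rho^{(q-1/2)(N-l)}$. Substitute into (13) and apply (9) with $\vartheta=1/2$. For $q\ge2$ the result is at most

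$$4qr\,e^{4q+1}(2qK/m_0)^{q-1}\le4qr\,e^{1-3q}\le re^{-q}.\qquad∎$$

*Proof of Lemma 3.* We use only the properties (4). Define

$$\Xi=\mathbb E\,V_i^He_ie_i^HV_i,\qquad\mathsf M(A)=\mathbb E\,X_iAX_i.$$

The map $\mathsf M$ preserves the PSD order. Its operator norm for the Frobenius norm is at most $K$, because

$$0\preceq\mathbb E(\overline{X_i}\otimes X_i)\preceq K\,\mathbb E(I\otimes X_i)=KI.$$

For Hermitian $A$, Cauchy–Schwarz gives

$$\operatorname{tr}(A\Xi)\le\sqrt Q\,\big(\mathbb E\|V_iAV_i^H\|_F^2\big)^{1/2}=\sqrt{Q\operatorname{tr}(A\mathsf M(A))}\le\sqrt{KQ}\,\|A\|_F.$$

Thus $\|\Xi\|_F\le\sqrt{KQ}$.

*Step 1: corrections.* Let $w=x-x_\star$. After a correction of size $b$, the error $w^+$ is the average of $b$ conditionally independent centered vectors $w+V_i^H(e_i-V_iw)$. Therefore

$$\mathbb E[w^+w^{+H}\mid w]\preceq\frac2b\big(\Xi+\mathsf M(ww^H)\big). \tag{14}$$

Set $\bar Q=\max\{Q,\,4^{-L}KD^2\}$. If $\bar Q=0$, then $\widehat R=R=0$, so assume $\bar Q>0$.

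The Frobenius norm is monotone on PSD matrices. By (14), a correction of size $b_0\ge4K$ gives

$$\|\mathbb Ew^+w^{+H}\|_F\le\tfrac12\|\mathbb Eww^H\|_F+\tfrac12\sqrt{\bar Q/K}.$$

After $L$ such corrections, the norm is at most $2^{-L}D+\sqrt{\bar Q/K}\le2\sqrt{\bar Q/K}$. After the correction in the first round, (14) then gives

$$\|\mathbb Eww^H\|_F\le6\sqrt{K\bar Q}/b. \tag{15}$$

The same holds for $v=x'-x_\star$, which is independent of $w$.

*Step 2: a potential.* By the hypothesis on $m'$, we may assume $\theta=4K/b\le1/160$. Let $\mathsf B=\sum_{j\ge0}(\mathsf M/(2K))^j$. This map preserves the PSD order, has norm at most $2$, and satisfies $\mathsf B\mathsf M(A)\preceq2K\mathsf B(A)$ for $A\succeq0$. Define

$$\Gamma_0=\mathsf B(4\Xi/b),\qquad\Gamma(w)=\mathsf B(ww^H)+\Gamma_0,\qquad\Psi=\operatorname{tr}\big(\Gamma(w)\Gamma(v)\big).$$

Then $\|\Gamma_0\|_F\le8\sqrt{K\bar Q}/b$, and (14) gives $\mathbb E[\Gamma(w^+)\mid w]\preceq\theta\Gamma(w)+2\Gamma_0$. The two corrections are independent, and $\Gamma_0\preceq\Gamma(w),\Gamma(v)$. Hence

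$$\mathbb E[\Psi^+\mid w,v]\le(\theta^2+4\theta)\Psi+4\|\Gamma_0\|_F^2\le\Psi/32+256K\bar Q/b^2.$$

Put

$$\Delta^2=\sigma^2/b+2^{13}K\bar Q/b^2,$$

and let $W_j$ be the value of $1+\Psi/\Delta^2$ after the corrections of round $j$. An extra pair of corrections defines $W_{J+1}$ for the analysis. Conditional on the history through the corrections of round $j$, we have shown that

$$\mathbb EW_{j+1}\le1+W_j/32. \tag{16}$$

In the first round, (15) gives $\|\mathbb E\Gamma(w)\|_F\le20\sqrt{K\bar Q}/b$, and likewise for $v$. By independence, $\mathbb E\Psi\le400K\bar Q/b^2$, so $\mathbb EW_1\le2$.

*Step 3: one round.* Given $w,v$, the statistic $Z_j$ is the average of $b$ independent copies of $\operatorname{Re}\langle e_i-V_iw,e_i-V_iv\rangle$. By (4), its mean is $R+\operatorname{Re}w^Hv$. Expanding the inner product into four terms, we get

$$\mathbb E[(Z_j-R)^2\mid w,v]\le|w^Hv|^2+\frac4b\Big(\sigma^2+w^H\Xi w+v^H\Xi v+w^H\mathsf M(vv^H)w\Big).$$

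We have $\Gamma(w)\succeq ww^H+4\Xi/b$ and $\Gamma(v)\succeq vv^H+\mathsf M(vv^H)/(2K)+4\Xi/b$. Since $b\ge8K$, the right side above is at most $\Psi+4\sigma^2/b\le4\Delta^2W_j$.

Let $I_j$ be the indicator of $|Z_j-R|>12\Delta$. By Markov's inequality, its conditional mean $\pi_j$ is at most $\min\{1,W_j/36\}$.

*Step 4: the median.* Conditional on the history through the corrections of round $j$, the variables $I_j$ and $W_{j+1}$ use different samples and are independent. By (16) and $W_j\ge1$, the conditional expectation of $16^{I_j}W_{j+1}$ is at most

$$(1+15\pi_j)(1+W_j/32)\le1+\tfrac{15}{36}W_j+\tfrac12W_j\le2W_j.$$

Iterating gives $\mathbb E\,16^{I_1+\dots+I_J}\le2^{J+1}$. Therefore

$$\mathbb P(I_1+\dots+I_J\ge J/2)\le2^{1-J}\le\delta'.$$

Outside this event, the median is within $12\Delta$ of $R$. Finally, $\sqrt Q\le\sigma+R$ and $K\le b$ give

$$12\Delta\le C\big(\sigma/\sqrt b+R\sqrt K/b+2^{-L}D\big).$$

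Substituting the values of $b$ and $L$ proves the lemma. ∎
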